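\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\BRev}{\mathrm{BRev}}
\newcommand{\MenuGap}{\mathrm{MenuGap}}
\newcommand{\gap}{\mathrm{gap}}

\begin{document}

\title{Bounded Menus Are Nearly Optimal for Every\\ Exp-Log Family of Correlated Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
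We study a seller with $k$ items and one additive buyer whose values are drawn from a correlated prior. Some priors have infinite optimal revenue although every finite menu earns a finite amount~\cite{BCKW,HN19}. Psomas, Schvartzman and Weinberg~\cite{PSW22} asked what such a prior must look like, and showed that its support contains a sequence of the kind used by Hart and Nisan. This leaves open whether the phenomenon can arise in an ordinary statistical model.

We prove that it cannot arise in an \emph{exp-log family}: a finite-parameter family of priors specified, possibly through finitely many latent variables, by a fixed formula built from arithmetic, exponentials, logarithms and case distinctions. No further assumption is made on tails or correlation. Our first main result is that grand bundling earns a constant fraction of the optimal revenue throughout any such family. Our second is that, whenever this revenue is finite, a menu with $O(\varepsilon^{-20k})$ options earns a $1-\varepsilon$ fraction of it. The constants are not explicit. They depend on the formula, but not on the values of its parameters.

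The restriction on formulas is needed: allowing the sine function yields a one-line infinite separation with two items.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a seller offers $k$ items to one additive buyer, and knows the distribution $\D$ of the buyer's values. With a single item, a posted price maximizes revenue~\cite{Myerson}. With two, the optimal mechanism may need a continuum of lotteries~\cite{DDT}, so much of the literature asks how well simple mechanisms approximate it.

For independent values, they do well. Selling separately or as a grand bundle earns a constant fraction of the optimum~\cite{BILW}, and a menu whose size depends only on $k$ and $\varepsilon$ earns a $1-\varepsilon$ fraction~\cite{BGN}. For correlated values no such guarantee exists~\cite{BCKW,HN19}. Already with two items, the optimal revenue $\Rev(\D)$ can be infinite while the bundling revenue $\BRev(\D)$ equals $1$. Since a menu of size $m$ earns at most $m\cdot\BRev(\D)$, no finite menu then earns a positive fraction of the optimum.

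Psomas, Schvartzman and Weinberg~\cite{PSW22} began the study of necessary conditions for such an \emph{infinite separation}. They showed that the support of $\D$ must contain a sequence of points from which the construction of~\cite{HN19} could be run. Every distribution of full support on two or more items meets this condition, so it does not tell a seller whether her own model is affected. That model is typically a formula with some parameters: a mixture of correlated lognormals, Pareto marginals joined by a copula, or a heavy-tailed income that interacts with random tastes. Can a separation hide in such a formula, or emerge as its parameters degenerate?

We show that neither happens if the formula is built from arithmetic, exponentials, logarithms and case distinctions. Our first main result bounds $\Rev(\D)/\BRev(\D)$ by a constant that depends only on the formula (Theorem~\ref{thm:bundle}). Our second shows that, when revenue is finite, menus of size $O(\varepsilon^{-20k})$ earn a $1-\varepsilon$ fraction of it, again uniformly in the parameters (Theorem~\ref{thm:menu}). Thus both guarantees known for independent values hold, with family-dependent constants, for every such family of correlated values. We also give an infinite separation whose formula uses the sine function (Proposition~\ref{prop:sine}).

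Section~\ref{sec:prelims} defines the class of formulas, and Section~\ref{sec:results} states the results and compares them with earlier work. The proofs occupy Sections~\ref{sec:bundle}--\ref{sec:sine} and the appendices.

\section{Preliminaries}\label{sec:prelims}

The buyer's type $v\in\R^k_{\ge0}$ is drawn from $\D$. We write $|x|$ for the $\ell_1$ norm, so $|v|$ is the value of the grand bundle, and we put $\Delta:=\{x\in\R^k_{\ge0}:|x|=1\}$. A \emph{mechanism} $M$ is a menu of options $(q,p)\in[0,1]^k\times\R_{\ge0}$ that contains the null option $(0,0)$, together with a Borel rule assigning to each $v$ an option that maximizes $q\cdot v-p$. Nonnegative prices are without loss of generality~\cite{HN19}. The \emph{size} of $M$ is its number of non-null options. We write $p^M(v)$ for the price paid by $v$, and
\[
\Rev(\D,M):=\E[p^M(v)],\qquad \Rev(\D):=\sup_M\Rev(\D,M),\qquad \BRev(\D):=\sup_{r>0}\,r\Pr[|v|\ge r].
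\]

\subsection*{Brief Overview of~\cite{HN19} and~\cite{PSW22}}

For a sequence $X=(x_i)_{i\ge1}$ of nonzero types and a sequence $Q=(q_i)_{i\ge0}$ of allocations with $q_0=0$, define
\[
\gap_i:=\min_{0\le j<i}(q_i-q_j)\cdot x_i,\qquad \MenuGap(X,Q):=\sum_i\frac{\gap_i}{|x_i|}.
\]
Hart and Nisan turn any such pair into a distribution whose ratio $\Rev/\BRev$ is nearly $\MenuGap(X,Q)$ or larger. They then show that this quantity is unbounded.

\begin{theorem}[\cite{HN19}]\label{thm:HN}
For $k=2$, there are finite sequences $X,Q$ with $\MenuGap(X,Q)$ arbitrarily large.
\end{theorem}

The converse in~\cite{PSW22} states that the support of any $\D$ contains a sequence $X$ with $\sup_Q\MenuGap(X,Q)\ge\Rev(\D)/(9\BRev(\D))$.

\subsection*{Exp-Log Families}

The reader may take a \emph{definable} set to be a subset of some $\R^n$ that is described by a finite formula using real constants, $+$, $\times$, $<$, $\exp$, Boolean connectives and quantifiers over the reals. A function is definable if its graph is. This covers division, logarithms, powers with variable exponents and definitions by cases. Suprema, limits, inverses and derivatives of definable functions are definable. Their integrals in general are not.

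Our proofs allow a larger vocabulary. Fix an expansion $\Rr$ of the real field that defines $\exp|_{[0,1]}$ and is o-minimal and polynomially bounded.\footnote{That is, every $\Rr$-definable subset of $\R$ is a finite union of points and intervals, and every $\Rr$-definable function $\R\to\R$ is eventually bounded by a polynomial. One example is the real field with restricted analytic functions~\cite{DMM}. Another is the multisummable structure of~\cite{DS}, for which $(\Rr,\exp)$ defines the gamma function on $(0,\infty)$. It also defines the normal CDF, because $2xe^{x^2}\int_x^\infty e^{-y^2}dy=\int_0^\infty e^{-u}(1+u/x^2)^{-1/2}du$ is a Borel sum in $1/x^2$.} From now on, \emph{definable} means definable with real constants in the structure $(\Rr,\exp)$.

\begin{definition}\label{def:family}
Let $f:\R^d\times\R^n\to\R_{\ge0}$ and $V:\R^d\times\R^n\to\R^k_{\ge0}$ be definable. For each $\alpha\in\R^d$ with $0<\int f(\alpha,y)\,dy<\infty$, let $\D_\alpha$ be the law of $V(\alpha,Y)$, where the latent vector $Y$ has density proportional to $f(\alpha,\cdot)$. The set of all these $\D_\alpha$ is an \emph{exp-log family}.
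\end{definition}

Members may have atoms, singular supports and infinite means, and their normalizing constants need not be definable. For each $k$, examples include all multivariate lognormals, all multivariate Student distributions conditioned on the orthant, and all Clayton or Gumbel copulas with Pareto or Weibull marginals. With the normal CDF in the vocabulary, Gaussian copulas with these marginals are included too. Mixing a fixed number of members, adding independent members, conditioning on a definable event and applying a definable map all produce exp-log families.

The structure $(\Rr,\exp)$ is o-minimal~\cite[Theorem~B]{DS}. We use the following standard consequences. A \emph{definable family} is a definable set or map, some of whose variables are regarded as parameters.

\begin{fact}[\cite{vdDbook}]\label{fact:omin}
In a definable family the following hold, with bounds independent of the parameters.
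\begin{enumerate}
\item[(a)] A subset of $\R$ is a union of boundedly many points and intervals.
\item[(b)] For a curve $\R\to\R^m$, removing boundedly many points leaves intervals on which it is $C^1$ and monotone in every coordinate. In particular, a uniformly bounded family of curves has uniformly bounded total variation.
\item[(c)] A function on $\R^n$ is $C^1$ outside a closed definable null set.
\item[(d)] From each nonempty set one can choose a point, definably in the parameters.
\end{enumerate}
\end{fact}

\section{Our Results}\label{sec:results}

Our first main result excludes infinite separations from every exp-log family. It also excludes finite separations that grow without bound as the parameters vary.

\begin{theorem}\label{thm:bundle}
For every exp-log family $\F$ there is a constant $C$ such that
\[
\Rev(\D)\le C\cdot\BRev(\D)\qquad\text{for all }\D\in\F.
\]
\end{theorem}

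The proof is in Section~\ref{sec:bundle}. Note that the real constants in a formula can be treated as parameters, and that only finitely many formulas of a given length then remain in the basic vocabulary. So for given $k$ and $n$, \emph{the ratio $\Rev(\D)/\BRev(\D)$ is bounded by a function of the length of a formula for $\D$}, whatever numbers appear in it. Some dependence on the formula is unavoidable: the two-item distributions with at most $N$ support points form an exp-log family, and its constant grows with $N$~\cite{HN19}. Our proof uses compactness and does not compute $C$.

Because Theorem~\ref{thm:bundle} is uniform in the parameters, it extends to many buyers (Appendix~\ref{app:buyers}).

\begin{corollary}\label{cor:buyers}
For every exp-log family $\F$ there is a constant $C$ with the following property. For any number of independent additive buyers with distributions in $\F$, no Bayesian incentive compatible, interim individually rational auction earns more than $C$ times the supremum revenue from offering the grand bundle to the buyers in turn at personalized posted prices.
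\end{corollary}

A bounded ratio does not by itself make bounded menus nearly optimal.\footnote{Take a two-item distribution with $\Rev=1$ and $\BRev=\delta$, and mix it evenly with a type who values only a third item, at $1$. The mixture has $\Rev=1$ and $\BRev\ge1/2$, but menus of size $m$ earn at most $(1+m\delta)/2$.} Our second main result is that in exp-log families they are.

\begin{theorem}\label{thm:menu}
For every exp-log family $\F$ over $k$ items there is a constant $C$ with the following property. Let $\D\in\F$ have $\BRev(\D)<\infty$, let $\varepsilon\in(0,1)$, and let $M$ be any mechanism. Then some mechanism $M'$ of size at most $C\varepsilon^{-20k}$, which uses only allocations of $M$, satisfies
\[
\Rev(\D,M')\ge\Rev(\D,M)-\varepsilon\cdot\BRev(\D).
\]
In particular, a menu of size $O(\varepsilon^{-20k})$ earns at least $(1-\varepsilon)\Rev(\D)$.
\end{theorem}

The proof is in Section~\ref{sec:menu}. (If $\BRev(\D)=\infty$, a single option already earns arbitrarily much.) The exponent depends only on the number of items, and we have not optimized it. Polynomial growth in $1/\varepsilon$ is necessary even for two independent Beta-distributed values~\cite{Gon}. Since $M'$ uses only allocations of $M$, the theorem also applies under constraints on allocations, and so covers a unit-demand buyer.

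Finally, both theorems fail if we admit one more elementary function.

\begin{proposition}\label{prop:sine}
Let $\Pr[Y\ge r]=1/r$ for $r\ge1$, and let $\D$ be the law of
\[
\tfrac{Y}{2}\cdot\bigl(1+\sin\ln\ln Y,\ 1-\sin\ln\ln Y\bigr).
\]
Then $\BRev(\D)=1$ and $\Rev(\D)=\infty$.
\end{proposition}

\subsection*{Additional Related Work}

The closest predecessor of Theorem~\ref{thm:menu} is due to Babaioff, Gonczarowski and Nisan~\cite{BGN}, who obtain menus of size $(k/\varepsilon)^{O(k)}$ for all product distributions. Their argument extends to correlated priors in which at most one value at a time exceeds a given bound. For bounded correlated values, one can discount prices and round the menu~\cite{BBHM,DHN,HN19}, an idea attributed to Nisan. The size needed for a multiplicative guarantee then grows with the range of values. We use that idea on a bounded number of scales. The main work is on the remaining scales, where several values can be large at once and can carry most of the revenue.

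Constant-factor guarantees for correlated values are known under specific forms of dependence, such as a common base value~\cite{CMS,BDHS} or a Markov random field with bounded interactions~\cite{CO}. Those results allow arbitrary marginals and give explicit constants, so Theorem~\ref{thm:bundle} does not subsume them. Other work perturbs the prior~\cite{PSW19} or lets the buyer purchase several options~\cite{CTT,AKLS}. We change neither the prior nor the benchmark.

Integrating the envelope condition along paths of types is a classical technique; see Armstrong~\cite{Armstrong} and Haghpanah and Hartline~\cite{HH}. O-minimality has been used to exclude oscillation in stochastic games~\cite{BGV}, where slowly oscillating sines also supply counterexamples~\cite{Vigeral}. Integrals of subanalytic functions are described exactly in~\cite{CLR,CM}. For exp-log functions we need only a constant-factor substitute, which we prove in Appendix~\ref{app:flatten} by adapting Rosenlicht's asymptotic integration~\cite{Rosenlicht}.

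\section{No Infinite Separations: Exp-Log Priors Are Mixtures of Short Curves}\label{sec:bundle}

This section proves Theorem~\ref{thm:bundle} in two parts. We first bound the revenue from a one-dimensional population of types by the length of an associated curve. We then write a smoothed version of $\D$ as a mixture of such populations whose curves are bounded and definable, and hence short.

\subsection{Revenue Along a Curve}

\begin{definition}
A \emph{value curve} is a Borel map $w:\R\to\R^k_{\ge0}$. It represents the population in which the type $e^tw(t)/|w(t)|$ has mass $e^{-t}|w(t)|\,dt$. The revenue of $M$ from the \emph{times} $t\in I$ is
\[
R_M(w,I):=\int_I e^{-t}\,|w(t)|\;p^M\!\left(e^t\,\frac{w(t)}{|w(t)|}\right)dt,
\]
where the integrand is $0$ if $w(t)=0$. We write $R_M(w):=R_M(w,\R)$.
\end{definition}

Time is the logarithm of the bundle value. A constant curve, for instance, is an equal-revenue population on a ray. For $x\in\R^k_{\ge0}$, define the rescaled utility
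\[
H_M(t,x):=\sup_{(q,p)\in M}\{q\cdot x-e^{-t}p\,|x|\}.
\]
The supremum is attained by the option $(q,p)$ chosen by the type $e^tx/|x|$, or by the null option if $x=0$. For this option put $z_M(t,x):=q-e^{-t}p\cdot(1,\dots,1)$.

\begin{observation}\label{obs:H}
We have $0\le H_M(t,x)\le|x|$ and $z_M(t,x)\in[-1,1]^k$. For all $x,x'\in\R^k_{\ge0}$,
\begin{equation}\label{eq:subgradient}
H_M(t,x')\ge H_M(t,x)+z_M(t,x)\cdot(x'-x).
\end{equation}
Moreover, $H_M$ is $1$-Lipschitz in $x$, and nondecreasing and locally Lipschitz in $t$.
\end{observation}

\begin{proof}
The chosen option has $0\le p\le e^t$, which gives the bounds. Using that option at $x'$ gives~\eqref{eq:subgradient}, and hence the Lipschitz bound in $x$. Monotonicity in $t$ holds because prices are nonnegative. Using the same option at a time $t'<t$ gives $H_M(t',x)\ge H_M(t,x)-(e^{t-t'}-1)|x|$.
\end{proof}

\begin{lemma}\label{lem:envelope}
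If $w$ is Lipschitz on $[a,b]$, then
\[
R_M(w,[a,b])=H_M(b,w(b))-H_M(a,w(a))-\int_a^b z_M(t,w(t))\cdot w'(t)\,dt.
\]
In particular, $R_M(w,[a,b])\le|w(b)|+\int_a^b|w'(t)|\,dt$.
\end{lemma}

\begin{proof}
The function $h(t):=H_M(t,w(t))$ is Lipschitz on $[a,b]$. Let $t$ be an interior point at which $h$ and $w$ are differentiable, and let $(q,p)$ be the option that defines $z_M(t,w(t))$. The function $t'\mapsto(q-e^{-t'}p\cdot(1,\dots,1))\cdot w(t')$ lies below $h$ and touches it at $t$. The two derivatives therefore agree:
\[
h'(t)=e^{-t}p\,|w(t)|+z_M(t,w(t))\cdot w'(t).
\]
Integrating over $[a,b]$ proves the lemma.
\end{proof}

\subsection{Connecting Exp-Log Families to Curves}

To obtain curves, we must link the types at one time to the types at other times. It is natural to link types with the same conditional quantiles, but quantiles involve integrals and need not be definable. The next lemma, proved in Appendix~\ref{app:flatten}, provides a definable substitute at the cost of a bounded weight.

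\begin{lemma}\label{lem:flatten}
Let $g:\R^d\times\R^n\to\R_{\ge0}$ be definable, and put $m(\alpha):=\int g(\alpha,y)\,dy$. There are a constant $C$ and definable maps $\varphi:\R^d\times(0,1)^n\to\R^n$ and $\rho:\R^d\times(0,1)^n\to\R_{\ge0}$ with the following property. Whenever $m(\alpha)<\infty$, we have $\rho(\alpha,\cdot)\le C\,m(\alpha)$, and $\varphi(\alpha,\cdot)$ maps the measure $\rho(\alpha,\omega)\,d\omega$ to $g(\alpha,y)\,dy$.
\end{lemma}

Below, $\omega$ is uniform on $(0,1)^n$, so a map $w(t,\omega)$ is a random value curve.

\begin{proposition}\label{prop:mixture}
Let $g_\alpha(t,y)\in\R_{\ge0}$ and $\theta_\alpha(t,y)\in\Delta$ be definable families, with $t\in\R$ and $y\in\R^n$. There are a uniformly bounded definable family $w_\alpha(t,\omega)\in\R^k_{\ge0}$ and a constant $C$ such that the following holds. If $\int g_\alpha(t,y)\,dy\le1$ for all $t$, then for every mechanism $M$,
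\[
\iint e^{-t}\,g_\alpha(t,y)\;p^M\bigl(e^t\theta_\alpha(t,y)\bigr)\,dy\,dt=\E\,R_M(w_\alpha)\le C.
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:flatten} with $(\alpha,t)$ as the parameter, and let $C_0$ be its constant. Put
\[
w_\alpha(t,\omega):=\min\{C_0,\rho(\alpha,t,\omega)\}\cdot\theta_\alpha\bigl(t,\varphi(\alpha,t,\omega)\bigr).
\]
For the $\alpha$ under consideration the minimum equals $\rho$, so the equality is a change of variables at each time $t$.

By Fact~\ref{fact:omin}(b), there is an $N$ such that each curve $w_\alpha(\cdot,\omega)$ is $C^1$ and coordinatewise monotone on at most $N$ open intervals that cover all but finitely many times. Its length on each interval is at most $kC_0$. Applying Lemma~\ref{lem:envelope} to compact subintervals gives $R_M(w_\alpha(\cdot,\omega))\le N(k+1)C_0$.
\end{proof}

\subsection{Wrapping Up}

For $\varepsilon\in(0,1]$, let $\D^\varepsilon$ be the law of $e^{\varepsilon U}v$, where $v\sim\D$ and $U$ is independent and uniform on $[0,1]$.

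\begin{claim}\label{claim:smooth}
For every $M$, $\Rev(\D,M)\le\Rev(\D^\varepsilon,M)$.
\end{claim}

\begin{proof}
Let $v$ choose $(q,p)$ and let $cv$ choose $(q',p')$, where $c>1$. Then $(q'-q)\cdot v\le p'-p\le c\,(q'-q)\cdot v$. This forces $(q'-q)\cdot v\ge0$, and so $p'\ge p$.
\end{proof}

\begin{claim}\label{claim:represent}
For every exp-log family $\F$ there is a family of random curves as in Proposition~\ref{prop:mixture} with the following property. For every $\varepsilon\in(0,1]$ and every $\D\in\F$ with $B:=\BRev(\D)\in(0,\infty)$, some member $w$ satisfies, for all $M$,
\begin{equation}\label{eq:represent}
\Rev(\D^\varepsilon,M)=\frac{eB}{\varepsilon}\cdot\E\,R_M(w)\qquad\text{and}\qquad\E\,R_M(w)\le C.
\end{equation}
\end{claim}

\begin{proof}
Let $f,V$ define $\F$. With $\alpha$, $c>0$ and $\varepsilon$ as parameters, set
\[
g(t,y):=c\,e^{t-1}f(\alpha,y)\cdot\mathbf 1\{e^{t-\varepsilon}\le|V(\alpha,y)|\le e^t\},\qquad\theta(t,y):=\frac{V(\alpha,y)}{|V(\alpha,y)|},
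\]
where $\theta$ is a fixed point of $\Delta$ if $V=0$. For $\D=\D_\alpha$, take $c:=1/(B\int f(\alpha,y)\,dy)$. Since $c$ is a free parameter, it need not be a definable function of $\alpha$. For every $t$,
\[
\int g(t,y)\,dy\le\frac{e^{t-1}}{B}\Pr[|v|\ge e^{t-\varepsilon}]\le e^{\varepsilon-1}\le1.
\]
Given $v\ne0$, the time $\ln|e^{\varepsilon U}v|$ is uniform on $[\ln|v|,\ln|v|+\varepsilon]$, and the type $0$ pays nothing. Hence $\Rev(\D^\varepsilon,M)$ is $eB/\varepsilon$ times the double integral in Proposition~\ref{prop:mixture}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bundle}]
The cases $\BRev(\D)\in\{0,\infty\}$ are trivial. Otherwise, Claims~\ref{claim:smooth} and~\ref{claim:represent} with $\varepsilon=1$ give $\Rev(\D,M)\le eC\cdot\BRev(\D)$ for every $M$.
\end{proof}

\section{From a Constant to $1-\varepsilon$: Bounded Menus Suffice}\label{sec:menu}

We now prove Theorem~\ref{thm:menu}. The curves of Section~\ref{sec:bundle} are short, but they may keep moving for an arbitrarily long time, and a single menu must serve all of them. We first arrange that they share one speed limit. We then build a menu that lowers long ranges of prices to a single level wherever this limit is small.

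\subsection{Simplifying the Curves}

\begin{definition}\label{def:tame}
A random value curve $w$ is \emph{$A$-tame} if there are a nonrandom set $Z$ of at most $A$ times and a nonrandom function $s:\R\setminus Z\to(0,\infty)$ such that:
\begin{itemize}
\item $s$ is continuous and monotone on each component of $\R\setminus Z$, and $\int s\le A$.
\item Almost surely, $|w|\le A$, the curve $w$ is locally Lipschitz on $\R\setminus Z$, and $|w'|\le s$ almost everywhere.
\item Almost surely, $w'/s$ agrees almost everywhere with a function of total variation at most $A$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:tame}
For every uniformly bounded definable family of random value curves $w(t,\omega)$, there is a constant $A$ with the following property. For every member $w$ and every $\kappa\in(0,1)$, some $A$-tame random curve $\tilde w$ satisfies, for all $M$,
\[
0\le\E\,R_M(w)-\kappa^{-1}\,\E\,R_M(\tilde w)\le A\kappa.
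\]
\end{lemma}

\begin{proof}
All objects below are definable jointly in the parameters of $w$ and in $\kappa$. So the constants from Fact~\ref{fact:omin}, which we hide in $O(\cdot)$, depend only on the family.

\emph{Step 1: cutting off the steep part.} At time $t$, call $\omega\in\R^n$ \emph{good} if $\omega\in(0,1)^n$, the map $w(t,\cdot)$ is $C^1$ near $\omega$, and $|\partial w/\partial\omega_i|<1/\kappa$ at $\omega$ for every $i$. The other points form a closed \emph{bad} set. Define
\[
\chi(t,\omega):=\min\{1,\ \kappa^{-1}\operatorname{dist}_\infty(\omega,\text{bad set})\},\qquad\tilde w:=\kappa\chi w,
\]
with $\tilde w=0$ on the bad set. The map $\tilde w(t,\cdot)$ is continuous, vanishes on the bad set, and is locally $O(1)$-Lipschitz on the good set. Hence it is $O(1)$-Lipschitz.

By Fact~\ref{fact:omin}(b), $|\partial w/\partial\omega_i|$ has integral $O(1)$ along each line in direction $i$. By Markov's inequality and Fact~\ref{fact:omin}(c), the bad points of $[0,1]^n$ have volume $O(\kappa)$. Thicken this set by $[-\kappa,\kappa]$ in one coordinate at a time. At each stage the set lies in $[-1,2]^n$ and meets each axis-parallel line in $O(1)$ points and intervals, so each stage adds volume $O(\kappa)$. The final set contains all points of the cube at which $\chi<1$. Therefore
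\[
\int(1-\chi(t,\omega))\,|w(t,\omega)|\,d\omega\le A_1\kappa\qquad\text{for all }t,
\]
where $A_1=O(1)$. Apply Proposition~\ref{prop:mixture} to $g=(1-\chi)|w|/(A_1\kappa)$ and $\theta=w/|w|$, with $g=0$ outside the cube and $\theta$ a fixed point of $\Delta$ where undefined. It gives $\E R_M((1-\chi)w)=O(\kappa)$. Since $R_M(w)=\kappa^{-1}R_M(\tilde w)+R_M((1-\chi)w)$, the inequalities of the lemma follow.

\emph{Step 2: a common speed limit.} Let $U_t$ be the set of $\omega\in(0,1)^n$ such that $\tilde w$ is jointly $C^1$ near $(t,\omega)$. By Fact~\ref{fact:omin}(c) and Fubini's theorem, the times at which $U_t$ is not dense in the cube form a null set. This set is definable, so it has $O(1)$ points, and we put them into $Z$. At other times let
\[
s_0(t):=\sup_{\omega\in U_t}|\partial_t\tilde w(t,\omega)|\in[0,\infty].
\]
We bound $\int s_0$ by following a definable curve of near-maximizers, in the spirit of~\cite{Kurdyka}. For an additional parameter $K>0$, choose $\omega_K(t)\in U_t$ definably so that $|\partial_t\tilde w(t,\omega_K(t))|\ge\frac12\min\{s_0(t),K\}$. For all but finitely many $t$, the chain rule and the Lipschitz bound give
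\[
\tfrac12\min\{s_0(t),K\}\le\Bigl|\frac{d}{dt}\,\tilde w(t,\omega_K(t))\Bigr|+O(1)\cdot|\omega_K'(t)|.
\]
Both $\tilde w(t,\omega_K(t))$ and $\omega_K(t)$ belong to bounded definable families of curves. So the right side has integral $O(1)$, uniformly in $K$, and letting $K\to\infty$ gives $\int s_0=O(1)$. In particular, $s_0$ is infinite at only $O(1)$ times. Set $s(t):=s_0(t)+e^{-|t|}$, and add $O(1)$ times to $Z$ so that $s$ is finite, continuous and monotone on each remaining interval.

\emph{Step 3: tameness.} Let $t\notin Z$. The curve $\tilde w(\cdot,\omega)$ is continuous at $t$ for all $\omega$ in the dense set $U_t$. By the Lipschitz bound in $\omega$, it is continuous at $t$ for every $\omega$. By Fubini's theorem, for almost every $\omega$ we have $|\partial_t\tilde w|\le s$ at almost every time. Such a curve is continuous off $Z$ and piecewise $C^1$, so it is locally Lipschitz off $Z$. Finally, consider $\partial_t\tilde w/s$, reset to $0$ where it is undefined or has norm above $1$. It forms a bounded definable family of curves, so it has total variation $O(1)$.
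\end{proof}

The rest of the argument uses tameness alone.

\begin{proposition}\label{prop:menu}
Let $w$ be $A$-tame, let $1/\gamma\ge2$ be an integer, and let $M$ be a mechanism. There is a mechanism $M'$ of size at most $\gamma^{-5k}$, which uses only allocations of $M$, such that
\[
\E\,R_{M'}(w)\ge\E\,R_M(w)-O(\gamma).
\]
The implied constant depends only on $A$.
\end{proposition}

We prove this in the next two subsections. There we abbreviate $\bar R_M(I):=\E R_M(w,I)$ and set
\[
\eta:=\gamma^5,\qquad L:=\ln(1/\eta),\qquad\delta:=\gamma^2/(L+1).
\]
Applying Lemma~\ref{lem:envelope} on each component of $\R\setminus Z$ shows that $\bar R_M(\R)=O(1)$.

\subsection{Description of the Menu}

\paragraph{Dividing time.} Choose $T$ so that the times outside $[-T,T]$ contribute at most $\gamma$ to $\bar R_M(\R)$. Let $F:=Z\cup\{-T,T\}\cup\{t:s(t)>\delta\}$. This set has $O(1)$ components, and its total length is at most $A/\delta$.

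\begin{itemize}
\item Cut $\R$ into the closed intervals $[j(L+1),(j+1)(L+1)]$, for $j\in\mathbb Z$. The intervals in some residue class of $j$ modulo $1/\gamma$ contribute at most $\gamma\bar R_M(\R)$. Call them \emph{buffers}, and call the intervals between consecutive buffers \emph{blocks}.
\item A block is \emph{fast} if it, or one of its two adjacent buffers, meets $F$. The fast blocks form $O(1)$ maximal runs. Their total length is $O(1/\delta+L/\gamma)=O(L/\gamma^2)$.
\item Between two consecutive runs, the convex hull of the intervening blocks is a \emph{stretch}. There are $O(1)$ stretches. For each stretch $[a,b]$, the interval $[a-L-1,b+L+1]$ avoids $Z$ and the interiors of fast blocks, and $s\le\delta$ on it.
\end{itemize}
Buffers, fast blocks and stretches cover $[-T,T]$. Writing $I_{\rm fast}$ for the union of the fast blocks, we get
\begin{equation}\label{eq:split}
\bar R_M(\R)\le\bar R_M(I_{\rm fast})+\sum_{\text{stretches }[a,b]}\bar R_M([a,b])+O(\gamma).
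\end{equation}

A stretch can be arbitrarily long. The key claim is that its revenue is nearly accounted for by $O(1/\gamma)$ terms that resemble $\gap_i$. The price buckets of~\cite{PSW22} also turn revenue into a sum of gaps, but they lose a constant factor and may be unboundedly many. We space our buckets by the clock $\int s$ instead.

\begin{claim}\label{claim:cells}
Each stretch $[a,b]$ contains $O(1/\gamma)$ intervals $[a_i,b_i]$, called \emph{cells}, such that $a_{i+1}-b_i\ge L+1$ and
\[
\sum_i\E\bigl[H_M(b_i,w(a_i))-H_M(a_i,w(a_i))\bigr]\ge\bar R_M([a,b])-O(\gamma).
\]
\end{claim}

\begin{proof}
Let $S:=\int_a^bs$. Let $t(\sigma)$ be the inverse of $t\mapsto\int_a^ts$ on $[0,S]$, extended by $t(\sigma)=a$ for $\sigma<0$ and $t(\sigma)=b$ for $\sigma>S$. For a realization of $w$, define
\[
W(\sigma):=w(t(\sigma)),\qquad\Phi(\sigma):=H_M(t(\sigma),W(\sigma)),\qquad\zeta(\sigma):=z_M(t(\sigma),W(\sigma)).
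\]
By tameness, $W$ is Lipschitz, and $W'$ agrees almost everywhere with a function of total variation at most $A+2$ on $\R$. Put $\lambda:=\gamma-\gamma^2$ and
\[
\psi(\sigma):=H_M(t(\sigma+\lambda),W(\sigma))-H_M(t(\sigma),W(\sigma)).
\]
This function is nonnegative and vanishes outside $(-\lambda,S)$. We have
\begin{align*}
\frac1\lambda\int_\R\psi(\sigma)\,d\sigma
&\ge\int_\R\frac{\Phi(\sigma+\lambda)-\Phi(\sigma)}{\lambda}\,d\sigma-\int_\R\zeta(\sigma)\cdot\frac{W(\sigma)-W(\sigma-\lambda)}{\lambda}\,d\sigma\\
&\ge\Phi(S)-\Phi(0)-\int_0^S\zeta(\sigma)\cdot W'(\sigma)\,d\sigma-(A+2)\lambda\\
&=R_M(w,[a,b])-(A+2)\lambda.
\end{align*}
The first line applies~\eqref{eq:subgradient} at time $t(\sigma+\lambda)$ with $x=W(\sigma+\lambda)$ and $x'=W(\sigma)$, and shifts the variable in the last integral. In the second line, the first integral telescopes because $\Phi$ is constant on either side of $[0,S]$. The difference quotient of $W$ is an average of translates of $W'$ by at most $\lambda$, so it is within $(A+2)\lambda$ of $W'$ in $L^1$, and $\zeta\in[-1,1]^k$. The third line is Lemma~\ref{lem:envelope}.

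Now take expectations, and consider the grids $\sigma_i=\sigma_0+i\gamma$ for $i\in\mathbb Z$. Averaging over $\sigma_0\in[0,\gamma)$ shows that some grid satisfies
\[
\sum_i\E\,\psi(\sigma_i)\ge\frac1\gamma\int_\R\E\,\psi(\sigma)\,d\sigma\ge(1-\gamma)\bar R_M([a,b])-O(\gamma).
\]
Keep the $O(1/\gamma)$ indices with $\sigma_i\in(-\lambda,S)$, and let $a_i:=t(\sigma_i)$ and $b_i:=t(\sigma_i+\lambda)$. If $i$ and $i+1$ are both kept, then $\sigma_i+\lambda$ and $\sigma_{i+1}$ lie in $(0,S)$ and differ by $\gamma^2$. Since $s\le\delta$, this gives $a_{i+1}-b_i\ge\gamma^2/\delta=L+1$.
\end{proof}

\paragraph{Setting prices.} From now on, $i$ ranges over the cells of all stretches. The intervals $[a_i-L,b_i]$ are disjoint, so we may define
\[
\pi(p):=\begin{cases}e^{a_i-L}&\text{if }e^{a_i-L}\le p\le e^{b_i}\text{ for some }i,\\ p&\text{otherwise.}\end{cases}
\]
The map $\pi$ is nondecreasing, and $\pi(p)\le p$. The \emph{new price} of an option $(q,p)\in M$ is $(1-\gamma)\pi(p)$.

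\paragraph{Selecting options.} Let $t_{\min}$ be the left end of the first fast block. Partition $[0,1]^k$ into $\eta^{-k}$ cubes of side $\eta$. For each cube that contains an allocation of $M$, select one option of $M$ with allocation in the cube whose new price is within $\eta e^{t_{\min}}$ of the infimum over such options. Let $M'$ offer the selected options at their new prices, along with the null option, and break ties in a fixed order. Then $M'$ has size at most $\gamma^{-5k}$. For every $(q,p)\in M$ and every type with $|v|\ge e^{t_{\min}}$, the option selected from the cube of $q$ shows that
\begin{equation}\label{eq:net}
(\text{utility of $v$ in $M'$})\ \ge\ q\cdot v-(1-\gamma)\pi(p)-2\eta|v|.
\end{equation}

\subsection{Lower Bounding the Revenue of the Menu}

On fast blocks, the discount $1-\gamma$ protects revenue in the usual way~\cite{BBHM}.

\begin{claim}\label{claim:fast}
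$\bar R_{M'}(I_{\rm fast})\ge\bar R_M(I_{\rm fast})-O(\gamma)$.
\end{claim}

\begin{proof}
Let $|v|=e^t$ with $t\in I_{\rm fast}$. Say that $v$ chooses $(q,p)$ in $M$, and in $M'$ chooses the repriced version of $(q',p')\in M$. Because of the buffers, every cell has $b_i\le t-L-1$ or $a_i-L\ge t+1$. Individual rationality gives $\pi(p')\le e^t/(1-\gamma)<e^{t+1}$, so $p'$ was not lowered by a cell of the second kind. Hence $\pi(p')\ge p'-\eta e^t$. With~\eqref{eq:net} and $\pi(p)\le p$, this gives
\[
q'\cdot v-(1-\gamma)p'\ge q\cdot v-(1-\gamma)p-3\eta e^t.
\]
Adding the inequality $q\cdot v-p\ge q'\cdot v-p'$ yields $p'\ge p-3\eta e^t/\gamma$. So $v$ pays at least $(1-\gamma)p-4\eta e^t/\gamma$ in $M'$. Integrate against $e^{-t}|w(t)|\,dt$ over $I_{\rm fast}$, whose length is $O(L/\gamma^2)$. The loss is at most $\gamma\bar R_M(\R)+O(\eta L/\gamma^3)=O(\gamma)$.
\end{proof}

On a stretch, $M'$ collects the term of each cell from the short \emph{window} $J_i:=[a_i-L-1,a_i]$.

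\begin{claim}\label{claim:window}
Almost surely, $R_{M'}(w,J_i)\ge H_M(b_i,w(a_i))-H_M(a_i,w(a_i))-O(\gamma^2)$.
\end{claim}

\begin{proof}
Put $x:=w(a_i)$. On $J_i$ the curve $w$ has length at most $(L+1)\delta=\gamma^2$. So Lemma~\ref{lem:envelope} and Observation~\ref{obs:H} give
\[
R_{M'}(w,J_i)\ge H_{M'}(a_i,x)-H_{M'}(a_i-L-1,x)-2\gamma^2.
\]
We bound the two terms in turn, and may assume $x\neq0$.

Let $(q,p)\in M$ attain $H_M(b_i,x)$. Then $p\le e^{b_i}$, so $\pi(p)\le e^{a_i-L}=\eta e^{a_i}$. Applying~\eqref{eq:net} to the type $e^{a_i}x/|x|$ gives
\[
H_{M'}(a_i,x)\ge q\cdot x-3\eta|x|\ge H_M(b_i,x)-3\eta|x|.
\]
Next, let the repriced version of $(q',p')\in M$ attain $H_{M'}(a_i-L-1,x)$. Its new price is at most $e^{a_i-L-1}$, so $\pi(p')<e^{a_i-L}=\pi(e^{a_i-L})$. As $\pi$ is nondecreasing, $p'<\eta e^{a_i}$. Therefore
\[
H_{M'}(a_i-L-1,x)\le q'\cdot x\le H_M(a_i,x)+\eta|x|.
\]
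The claim follows from these three displays and $|x|\le A$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:menu}]
We have
\begin{align*}
\bar R_{M'}(\R)&\ge\bar R_{M'}(I_{\rm fast})+\sum_i\bar R_{M'}(J_i)\\
&\ge\bar R_M(I_{\rm fast})+\sum_i\E\bigl[H_M(b_i,w(a_i))-H_M(a_i,w(a_i))\bigr]-O(\gamma)\\
&\ge\bar R_M(\R)-O(\gamma).
\end{align*}
The first line holds because payments are nonnegative and the windows and fast blocks have disjoint interiors. The second uses Claim~\ref{claim:fast}, and Claim~\ref{claim:window} for each of the $O(1/\gamma)$ cells. The third uses Claim~\ref{claim:cells} for each of the $O(1)$ stretches, and then~\eqref{eq:split}.
\end{proof}

\subsection{Wrapping Up}

\begin{proof}[Proof of Theorem~\ref{thm:menu}]
We may assume $B:=\BRev(\D)>0$. Take $w$ from Claim~\ref{claim:represent}. Take $\tilde w$ from Lemma~\ref{lem:tame} with $\kappa:=\varepsilon^2$. Apply Proposition~\ref{prop:menu} to $\tilde w$ with $1/\gamma:=\lceil\varepsilon^{-4}\rceil$, and call the result $M_1$. It has size at most $2^{5k}\varepsilon^{-20k}$, and
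\[
\E R_{M_1}(w)\ge\kappa^{-1}\E R_{M_1}(\tilde w)\ge\kappa^{-1}\E R_M(\tilde w)-O(\gamma/\kappa)\ge\E R_M(w)-O(\varepsilon^2),
\]
with constants that depend only on $\F$. By~\eqref{eq:represent} and Claim~\ref{claim:smooth},
\[
\Rev(\D^\varepsilon,M_1)\ge\Rev(\D^\varepsilon,M)-O(\varepsilon)B\ge\Rev(\D,M)-O(\varepsilon)B.
\]

It remains to undo the smoothing. By averaging, some $c\in[1,e^\varepsilon]$ has $\E_{v\sim\D}[p^{M_1}(cv)]\ge\Rev(\D^\varepsilon,M_1)$. Let $M'$ divide all prices of $M_1$ by $c$, with $v$ choosing as $cv$ did. Then
\[
\Rev(\D,M')\ge e^{-\varepsilon}\,\Rev(\D^\varepsilon,M_1)\ge\Rev(\D,M)-O(\varepsilon)B,
\]
where the last step uses $\Rev(\D,M)=O(B)$ from Theorem~\ref{thm:bundle}. Rescaling $\varepsilon$ by a constant proves the main assertion. The final assertion follows by taking $M$ nearly optimal, since $B\le\Rev(\D)<\infty$.
\end{proof}

\section{No Extension to the Sine: Proof of Proposition~\ref{prop:sine}}\label{sec:sine}

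The bundle value is $Y$, so $\BRev(\D)=1$. Since $\ln Y$ has density $e^{-t}$ on $t>0$, we have $\Rev(\D,M)=R_M(w,(0,\infty))$ for the curve
\[
w(t):=\tfrac12\,(1+\sin\ln t,\ 1-\sin\ln t).
\]
This curve visits every point of $\Delta$ at arbitrarily late times, and $|w'(t)|\le1/t$. We show that it can therefore reproduce every finite construction of Hart and Nisan.

Fix finite sequences $X,Q$. Rescaling the $x_i$ does not change $\MenuGap(X,Q)$, so assume $x_i\in\Delta$. For a large $L$, choose times with $w(t_i)=x_i$, $t_1\ge L^2$ and $t_{i+1}\ge t_i+L$. Let $M$ offer $q_i$ at price $e^{t_i}$. Then
\begin{align*}
R_M(w,[t_i,t_i+L])&\ge H_M(t_i+L,x_i)-H_M(t_i,x_i)-2/L\\
&\ge(q_i\cdot x_i-e^{-L})-\max_{0\le j<i}q_j\cdot x_i-2/L\\
&=\gap_i-e^{-L}-2/L.
\end{align*}
The first line follows from Lemma~\ref{lem:envelope}, because $w$ has length at most $1/L$ on this interval. The second uses option $i$ at time $t_i+L$, and the fact that no option $j\ge i$ gives positive utility at time $t_i$. Summing over $i$ and letting $L\to\infty$ gives $\Rev(\D)\ge\MenuGap(X,Q)$. By Theorem~\ref{thm:HN}, $\Rev(\D)=\infty$. \qed

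\section{Conclusion}

We asked whether infinite separations can occur in priors given by a formula. Within any exp-log family they cannot: bundling earns a constant fraction of the optimal revenue (Theorem~\ref{thm:bundle}), and when revenue is finite, menus of bounded size earn nearly all of it (Theorem~\ref{thm:menu}). Both results rest on one property of these families. After a slight smoothing, their members are mixtures of bounded curves that change direction only boundedly often. A single curve that oscillates slowly forever already gives a separation (Proposition~\ref{prop:sine}).

Three questions remain. How fast must the constants grow with the length of the formula? What is the smallest exponent of $1/\varepsilon$ that works for all exp-log families? And do the theorems hold in every o-minimal expansion of the real exponential field? Lemma~\ref{lem:flatten} is the only step that uses the special form $(\Rr,\exp)$.

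\appendix

\section{Proof of Lemma~\ref{lem:flatten}}\label{app:flatten}

We show that a definable function is, up to a constant factor, piecewise the derivative of a definable function. We then imitate the conditional-quantile transformation of~\cite{Rosenblatt}.

In an ordered field containing $\R$, write $a\preceq b$ if $|a|\le c|b|$ for some real $c>0$. Write $a\asymp b$ if $a\preceq b\preceq a$, and write $a\prec b$ if $b\preceq a$ fails. We need two published results.

\begin{fact}[{\cite[Theorem~B]{DS}; see also~\cite{DMM}}]\label{fact:terms}
For every definable function there are finitely many compositions of $\Rr$-definable functions, $\exp$ and $\ln$ such that, at each point, the function agrees with one of them.
\end{fact}

\begin{fact}[{Wilkie inequality; \cite[Section~5]{vdD97}}]\label{fact:wilkie}
Let $K\subseteq E$ be elementary extensions of $\Rr$, with $E$ generated over $K$ by $r$ elements under $\Rr$-definable functions. Let $u_0,\dots,u_r\in E$ be positive. Then there are reals $\lambda_0,\dots,\lambda_r$, not all zero, such that each power $u\mapsto u^{\lambda_i}$ is $\Rr$-definable and $\prod_iu_i^{\lambda_i}\asymp c$ for some $c\in K$.
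\end{fact}

\begin{claim}\label{claim:antiderivative}
Let $g:\R^d\times\R\to\R_{\ge0}$ be definable. There are a constant $C$ and finitely many definable functions $G_j$ such that the following holds for every $\alpha$ and all but finitely many $y$. For some $j$,
\begin{equation}\label{eq:anti}
G_j(\alpha,\cdot)\text{ is $C^1$ near $y$}\qquad\text{and}\qquad g(\alpha,y)\le\partial_yG_j(\alpha,y)\le C\,g(\alpha,y).
\end{equation}
\end{claim}

\begin{proof}
Suppose not. Consider the following conditions on $(\alpha,y)$: that $y\ne h(\alpha)$, for each definable $h$, and that~\eqref{eq:anti} fails, for each definable $G$ and each real $C$. Any finitely many of them can be met in $\R$. By the compactness theorem, all of them are met by some $(\alpha,y)$ in an elementary extension of $(\Rr,\exp)$.

Let $K$ be the definable closure of $\alpha$. It is an elementary substructure that contains $\R$, and $y\notin K$. By o-minimality, every $K$-definable set that contains $y$ also contains an open interval around $y$ with endpoints in $K\cup\{\pm\infty\}$. Call these intervals \emph{neighborhoods}. Each of them contains a point of $K$.

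Every element $u$ of the definable closure $K\langle y\rangle$ is the value at $y$ of a $K$-definable function, which we also denote by $u$. This function is $C^1$ on a neighborhood, and any two such functions agree on a neighborhood. So $u':=u'(y)$ is well defined, and gives a derivation of $K\langle y\rangle$ that vanishes on $K$. For $u\ne0$ write $u^\dagger:=u'/u$.

Write $g$ for the element $g(\alpha,y)$. It suffices to find $G\in K\langle y\rangle$ with $G'\asymp g$, because a real multiple of $G$ then satisfies~\eqref{eq:anti}, a contradiction. Call $u$ \emph{new} if $u\not\asymp c$ for all $c\in K$. If $g\asymp c\in K$, take $G=cy$. So assume that $g$ is new.

\emph{Step 1: if $a\preceq1$ and $u$ is new, then $a'\prec u^\dagger$.} Otherwise $u^\dagger\preceq a'$. Then there are a real $c$ and a neighborhood on which $a$ and $u$ are $C^1$, $a$ is monotone, $u\neq0$, $|a|\le c$ and $|u'/u|\le c|a'|$. Take $y_0\in K$ in this neighborhood. The mean value theorem, which holds for definable functions in the extension, gives
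\[
\bigl|\ln|u(y)|-\ln|u(y_0)|\bigr|\le c\,|a(y)-a(y_0)|\le2c^2.
\]
Hence $u\asymp u(y_0)\in K$, and $u$ is not new. In particular, $u^\dagger\ne0$ for every new $u$.

\emph{Step 2: a finitely generated differential field.} By Fact~\ref{fact:terms}, $g$ is the value at $(\alpha,y)$ of a composition of $\Rr$-definable functions, $\exp$ and $\ln$. Let $e_1:=y$, and let $e_2,\dots,e_r$ be the outputs of the occurrences of $\exp$ and $\ln$, from the inside out. Let $E_i$ be generated over $K$ by $e_1,\dots,e_i$ under $\Rr$-definable functions.

We check by induction that $E_i$ is closed under the derivation. First, $e_i'\in E_i$: indeed $e_1'=1$, and for $i>1$ the element $e_i$ is the exponential or logarithm of an element of $E_{i-1}$. Next, any element of $E_i$ has the form $P(b)$, where $P$ is $\Rr$-definable over $K$ and $b$ is a subtuple of $(e_1,\dots,e_i)$ that is independent over $K$ for $\Rr$-definable closure. By independence and cell decomposition, $P$ is $C^1$ near $b$. So $P(b)'=\sum_j\partial_jP(b)\,b_j'\in E_i$. Put $E:=E_r$, and note that $g\in E$.

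\emph{Step 3: some new $u\in E$ has $u^\dagger\preceq h^\dagger$ for all new $h\in E$.} Otherwise, starting from $g$, we find new elements $u_0,\dots,u_r\in E$ with $u_r^\dagger\prec\dots\prec u_0^\dagger$. We may take them positive. By Fact~\ref{fact:wilkie}, $\prod_iu_i^{\lambda_i}=ca$ with $c\in K$, $a\asymp1$ and the $\lambda_i$ not all zero. If $j$ is the least index with $\lambda_j\ne0$, then
\[
a'\asymp a^\dagger=\sum_i\lambda_iu_i^\dagger\asymp u_j^\dagger,
\]
which contradicts Step~1.

\emph{Step 4: the antiderivative.} Fix $u$ from Step~3, and put $h:=g/u^\dagger\in E$. There are three cases.
\begin{itemize}
\item If $h\asymp c\in K$, then $(c\ln|u|)'=cu^\dagger\asymp g$.
\item If $h$ is new and $h^\dagger\asymp u^\dagger$, then $h'=hh^\dagger\asymp g$.
\item Otherwise $h$ is new and $a:=u^\dagger/h^\dagger\prec1$. Step~1 gives $a'\prec u^\dagger$, that is, $a^\dagger\prec h^\dagger$. Hence $(ha)'=ha\,(h^\dagger+a^\dagger)\asymp ha\,h^\dagger=g$.
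\end{itemize}
In every case we have found $G$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flatten}]
First let $n=1$. Define $\hat g:=\partial_yG_j$ for the least $j$ that satisfies~\eqref{eq:anti}, and $\hat g:=g$ where there is none. Then $\hat g$ is definable and $g\le\hat g\le Cg$. For each $\alpha$, the line splits into boundedly many points and open intervals such that the least $j$ exists and is constant on each interval. The endpoints are definable in $\alpha$. So
\[
\hat G(\alpha,y):=\int_{-\infty}^y\hat g(\alpha,y')\,dy'\in[0,\infty]
\]
is a sum of boundedly many differences of one-sided limits of the $G_j$, and is therefore definable.

Let $\hat m(\alpha):=\hat G(\alpha,\infty)$ if this is finite, and $\hat m(\alpha):=0$ otherwise. Then $\hat m$ is definable and $\hat m\le Cm$. Where $\hat m>0$, put
\[
\varphi(\alpha,\omega):=\min\{y:\hat G(\alpha,y)=\omega\,\hat m(\alpha)\},\qquad\rho(\alpha,\omega):=\hat m(\alpha)\cdot\frac{g}{\hat g}\bigl(\alpha,\varphi(\alpha,\omega)\bigr),
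\]
with $0/0:=0$. Elsewhere put $\varphi=\rho=0$. If $m(\alpha)<\infty$, the quantile map $\varphi$ sends $\hat m\,d\omega$ to $\hat g\,dy$, and so it sends $\rho\,d\omega$ to $g\,dy$. Also $\rho\le\hat m\le Cm$.

For $n>1$, write $y=(\bar y,y_n)$ and $\omega=(\bar\omega,\omega_n)$. Apply the case $n=1$ with parameter $(\alpha,\bar y)$ to obtain $\hat m$, $\varphi_1$ and $\rho_1\le\hat m$. Then $\int\hat m(\alpha,\bar y)\,d\bar y\le Cm(\alpha)$. Apply the induction hypothesis to the definable function $\hat m$ to obtain $\bar\varphi$ and $\bar\rho$. Suppressing $\alpha$, set
\[
\varphi(\omega):=\bigl(\bar\varphi(\bar\omega),\ \varphi_1(\bar\varphi(\bar\omega),\omega_n)\bigr),\qquad\rho(\omega):=\bar\rho(\bar\omega)\cdot\frac{\rho_1(\bar\varphi(\bar\omega),\omega_n)}{\hat m(\bar\varphi(\bar\omega))},
\]
again with $0/0:=0$. Suppose $m(\alpha)<\infty$. Then $\rho\le\bar\rho=O(m(\alpha))$. The integral of $g$ over $y_n$ is finite for almost every $\bar y$, so Fubini's theorem shows that $\varphi$ sends $\rho\,d\omega$ to $g\,dy$.
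\end{proof}

\section{Proof of Corollary~\ref{cor:buyers}}\label{app:buyers}

Let buyer $i$ have type $v_i\sim\D_i\in\F$, and let $P$ be the supremum revenue of the posted-price mechanisms in the statement. Fix an auction. For each buyer, its interim allocation $q_i(\cdot)$ and payment $p_i(\cdot)$ are incentive compatible and individually rational. Raising all of the buyer's payments by the utility of the type $0$ preserves both properties and makes payments nonnegative. So we may treat $(q_i,p_i)$ as a mechanism in the sense of Section~\ref{sec:prelims}. Put
\[
\tau:=\inf\Bigl\{r\ge0:\ \sum_i\Pr[|v_i|>r]\le\tfrac12\Bigr\}.
\]
Then $\sum_i\Pr[|v_i|>\tau]\le1/2$. If $\tau>0$, then also $\sum_i\Pr[|v_i|\ge\tau]\ge1/2$.

A type with $|v_i|\le\tau$ pays at most $q_i(v_i)\cdot v_i\le\tau|q_i(v_i)|$. Each item is sold at most once, so these types contribute at most $k\tau$ in total. Offering the bundle to everyone at price $\tau$ earns at least $(1-e^{-1/2})\tau\ge\tau/3$. Hence they contribute at most $3kP$.

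For the other types, let $\D_{i,\tau}$ be the law of $v_i\cdot\mathbf 1\{|v_i|>\tau\}$. With $\tau$ as an additional parameter, these distributions lie in one exp-log family, which depends only on $\F$. By Theorem~\ref{thm:bundle}, these types contribute at most
\[
\sum_i\Rev(\D_{i,\tau})\le C_0\sum_i\BRev(\D_{i,\tau})=C_0\sum_i\ \sup_{r>\tau}\,r\Pr[|v_i|\ge r]
\]
for a constant $C_0$. If each buyer $i$ is offered the bundle at a price $r_i>\tau$, then it is still available at her turn with probability at least $1/2$, independently of $v_i$. So the last sum is at most $2P$, and the auction earns at most $(3k+2C_0)P$. \qed

\end{document}
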